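\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}

\title{The First Path in Deep Linear Networks:\\ A Short Proof, with Probability One at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Linear Network (DLN) trained from a vanishingly small initialization leaves the origin as if it had one neuron per hidden layer. This is the first-path theorem of Jacot, Ged, \c{S}im\c{s}ek, Hongler and Gabriel: after a time shift and a rotation, gradient flow converges to a deterministic path of the width-one network. Their proof goes through escape cones and a Hartman--Grobman type correspondence, built by contraction in weighted spaces of paths. We replace these by one Gr\"onwall inequality, which is the same at every depth. A short volume argument also raises the probability of the conclusion from $1/2$ to $1$ for depths $L>3$, as those authors conjectured.
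\end{abstract}

\section{Introduction}

Which function a neural network learns depends on where its training starts. Deep Linear Networks (DLNs) are among the few models in which this dependence can be studied rigorously. They only represent linear maps, yet their loss is non-convex, and from depth three onwards it has saddles at which the Hessian vanishes \citep{kawaguchi}. The origin is such a saddle.

Large initial weights keep the dynamics close to a kernel method \citep{ntk,lazy}. Small initial weights lead to long plateaus in the loss, between which the rank of the learned matrix grows \citep{saxe,gidel,li}. \citet{jacot} conjectured that, in the limit of small initialization, gradient flow travels along a chain of saddles of increasing rank. Their main result on this Saddle-to-Saddle dynamics, Theorem~2 of their paper, identifies the first path of the chain. That theorem is the subject of this article.

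\subsection{Contributions}

We give a short proof of the first-path theorem (Theorem~\ref{thm:main}), for general costs, arbitrary widths and unbalanced initializations. Let $L$ be the depth. The proof rests on two observations.
\begin{itemize}
\item Near the optimal escape direction, the distance between two gradient flow paths grows no faster than the $L$-th power of their norm (Lemma~\ref{lem:gronwall}). This gives both the existence of the limiting path and the fact that it has width one. It replaces the cut-off of the cost, the escape cones, the weighted path spaces, the two contraction arguments and the bijection between fast escape paths in \citet[Appendix~C]{jacot}.
\item The leading Taylor term of the loss is harmonic. Its flow on the sphere therefore expands volume wherever the loss is, to leading order, above its value at the origin. So almost no direction remains there forever (Lemma~\ref{lem:volume}). This replaces the separate arguments for $L=2$, $L=3$ and $L>3$, and gives probability $1$ in all cases.
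\end{itemize}
Beyond textbook calculus and ODE theory, we quote two general facts about gradient flows on a sphere: \L{}ojasiewicz's convergence theorem and the avoidance of strict saddles. We assume no result of \citet{jacot}.

\subsection{Related Works}

Several ideas below come from \citet{jacot}: the comparison with the homogeneous Taylor term and its rescaling, the passage to a flow on the sphere, and the test vector in Lemma~\ref{lem:directions}. The gap between the exponents $L-1$ and $L+1$, which drives our estimate, is also what makes their contractions work. Their bijection theorem covers some non-optimal escape paths as well, and we neither need nor reprove it. The first-path theorem has recently been applied by \citet{gusev} to the accuracy of linear classifiers.

\citet{li} obtain the first path for matrix factorization, with a balanced initialization in the deep case. They define it as a limit of paths started on the optimal ray. \citet{kumar} extend this method to homogeneous networks, constructing the limit by a Cauchy argument, and we follow the same plan. Their results come with rates. They assume, however, that the initial direction is attracted to a non-degenerate optimum on the sphere, and the rotation symmetry of a DLN of width at least two excludes such an optimum. We compare the true path with the homogeneous path \emph{issued from the same point}, and so need no non-degeneracy. Bounding the divergence of paths by one extreme eigenvalue of the Hessian is classical; see \citet{elkabetz} for its use in deep networks.

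\citet[Lemmas~1.10 and~1.11]{achour} observe that the leading term of the DLN loss has a trace-free Hessian, and compute the corresponding trace on the sphere. They use it at individual critical points to find unstable directions, and their avoidance theorem requires the critical points on the sphere to be isolated. We integrate the same identity along the flow, in the manner of Poincar\'e's recurrence argument. This also handles critical points at which the whole Hessian vanishes.

\section{Deep Linear Networks}

\subsection{Setup}

A DLN of depth $L\ge2$ and width $w\ge1$ has parameters $\theta=(W_L,\dots,W_1)\in\R^P$, where $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$ and $n_1=\dots=n_{L-1}=w$. It represents the matrix $A_\theta=W_L\cdots W_1$, and its loss is $\cL(\theta)=C(A_\theta)$. All norms and inner products are Euclidean (Frobenius).

We take the cost $C$ to be continuously differentiable, with $\nabla C(0)\ne0$. We also ask that on each bounded set of matrices there be a constant $\kappa$ such that
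\begin{equation}\label{eq:cost}
\|\nabla C(A)-\nabla C(0)\|\le\kappa\|A\|,\qquad
C(A')\ge C(A)+\langle\nabla C(A),A'-A\rangle-\kappa\|A'-A\|^2.
\end{equation}
This includes the costs of \citet{jacot}, which are convex, twice differentiable and not minimized at $0$. It also includes every $C^2$ cost with $\nabla C(0)\neq0$, convex or not.

A \emph{gradient flow path} is a solution of $\dot\theta=-\nabla\cL(\theta)$. We write $\Gamma(t,\theta_0)$ for the one that starts at $\theta_0$. Forward in time, it is unique and depends continuously on $\theta_0$ (Appendix~\ref{app:technical}).

Set $G=-\nabla C(0)$ and split the loss as
\[
\cL(\theta)=C(0)-F(\theta)+E(\theta),\qquad F(\theta)=\langle G,A_\theta\rangle .
\]
Here $F$ is a non-zero homogeneous polynomial of degree $L$, and the remainder $E$ is of order $2L$. A \emph{homogeneous path} is a solution of $\dot x=\nabla F(x)$.

\subsection{Symmetries and Invariance}

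\begin{description}
\item[Rotations:] A tuple $R=(O_1,\dots,O_{L-1})$ of orthogonal $w\times w$ matrices acts by
\[
R\theta=(W_LO_{L-1}^T,\ O_{L-1}W_{L-1}O_{L-2}^T,\ \dots,\ O_1W_1).
\]
This is a linear isometry that preserves $A_\theta$. It therefore commutes with both gradient flow and the homogeneous flow.
\item[Inclusion:] The map $I=I^{(1\to w)}$ turns a width-one network into a width-$w$ network by padding its matrices with zeros. A monomial of $A_\theta$ that contains a padded entry contains at least two. Hence $\nabla\cL(I\theta)=I\nabla\cL(\theta)$, and $\Gamma(t,I\theta)=I\,\Gamma(t,\theta)$.
\end{description}

\section{Saddle-to-Saddle Dynamics}

Draw $\theta_0$ with i.i.d.\ $\mathcal N(0,1)$ entries and let $\theta_\alpha(t)=\Gamma(t,\alpha\theta_0)$. We are interested in the limit $\alpha\searrow0$.

\subsection{First Path}

Let $s_1>0$ be the largest singular value of $G$. Fix unit vectors $u,v$ with $Gv=s_1u$ and $G^Tu=s_1v$, and put
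\[
\underline\rho=L^{-1/2}(u,1,\dots,1,v^T),\qquad \rho=I\underline\rho,\qquad s^*=LF(\rho)=L^{-\frac{L-2}{2}}s_1 .
\]

\begin{thm}\label{thm:main}
Let $L\ge2$ and $w\ge1$, and suppose that $s_1$ is a simple singular value. The width-one network has a deterministic gradient flow path $\underline\theta^1$, defined on a maximal interval $(-\infty,t_+)$, with the following property. With probability $1$, there are a rotation $R$ and times $t_\alpha$ such that
\[
\lim_{\alpha\to0}\theta_\alpha(t_\alpha+t)=RI^{(1\to w)}\underline\theta^1(t),
\]
locally uniformly in $t\in(-\infty,t_+)$. Moreover:
\begin{enumerate}
\item $t_\alpha$ is of order $\log(1/\alpha)$ if $L=2$, and of order $\alpha^{-(L-2)}$ if $L>2$;
\item $\underline\theta^1(t)=h(t)\underline\rho+O(h(t)^{L+1})$ as $t\to-\infty$, where $h$ is a positive solution of $\dot h=s^*h^{L-1}$.
\end{enumerate}
\end{thm}

For some $t_0$, the function $h$ equals $e^{s^*(t-t_0)}$ if $L=2$, and $((L-2)s^*(t_0-t))^{-1/(L-2)}$ if $L>2$. The limit is thus a non-constant path that leaves the origin at the optimal speed $s^*$ of \citet{jacot}.

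If $C$ is bounded below, then $t_+=\infty$, because every gradient flow path satisfies $\|\theta(t)-\theta(0)\|^2\le t\,(\cL(\theta(0))-\inf C)$. The exceptional set of $\theta_0$ is Lebesgue-null, so the Gaussian law can be replaced by any law with a density.

\subsection{Sketch of Proof}

The direction of a homogeneous path follows the gradient ascent of $F$ on the unit sphere, up to a change of time. For almost every starting point, this ascent reaches positive values of $F$ and converges to a second-order critical point. Linear algebra shows that such a point is a rotation of $\rho$.

We then return to the true loss. Near the ray through $\rho$, the norm $r$ grows at relative rate about $s^*r^{L-2}$. Perturbations grow at relative rate at most about $(L-1)s^*r^{L-2}$, so distances between gradient flow paths cannot increase once they are divided by $r^L$. Treating $\nabla E$ as a forcing term, we find that $\theta_\alpha$ stays within $O(r^{L+1})$ of its own homogeneous path, which tends to the ray as $\alpha\to0$.

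The same holds for the width-one path started at $\alpha\rho$. In the limit, the two paths are therefore $O(r^{L+1})$ apart at any small norm $r$. At a later, fixed norm $r_0$, they are at most $(r_0/r)^L\,O(r^{L+1})=O(r)$ apart. Since $r$ is arbitrary, they have the same limit. The complete proof is in the Appendix.

\section{Conclusion}

The first path of the Saddle-to-Saddle dynamics is determined by two properties of the leading term $F$. It is harmonic, which makes the escape almost sure at every depth. It also amplifies errors near the optimal ray more slowly than the Taylor remainder vanishes, which makes the limit unique. We do not address the later paths in the conjecture of \citet{jacot}. There the flow no longer arrives at the saddle from a random direction, so the null-set arguments do not apply directly.

\appendix

\bigskip
\noindent The Appendix has two parts.
\begin{itemize}
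\item Section~\ref{app:proofs} treats the homogeneous flow, proves the Gr\"onwall estimate, and deduces Theorem~\ref{thm:main}.
\item Section~\ref{app:technical} contains the Taylor bounds on the remainder $E$.
\end{itemize}

\section{Proofs for the First Path}\label{app:proofs}

Throughout this section, $s_1$ is simple.

\subsection{Homogeneous Costs}

\begin{prop}\label{prop:direction}
For Lebesgue-almost every $\theta_0$, there is a rotation $R$ such that the maximal homogeneous path $x:[0,T_*)\to\R^P$ started at $\theta_0$ satisfies $\|x(t)\|\to\infty$ and $x(t)/\|x(t)\|\to R\rho$ as $t\to T_*$.
\end{prop}

Let $f$ be the restriction of $F$ to the unit sphere $\Sp\subset\R^P$. By Euler's identity, its spherical gradient is $\nabla F(p)-Lf(p)p$. Let $\phi_\tau$ be the flow of this vector field. We use two classical facts, which hold for the gradient ascent of any real-analytic function on a sphere.
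\begin{enumerate}
\item[(F1)] Every trajectory converges to a critical point \citep{loj}.
\item[(F2)] The starting points whose trajectory converges to a critical point at which the spherical Hessian has a positive eigenvalue form a null set. The critical points need not be isolated. See \citet{lee} and, for flows on manifolds, \citet[Section~6]{bah}.
\end{enumerate}
The proposition follows from these and two lemmas.

\begin{lem}\label{lem:volume}
The set $B=\{p\in\Sp: f(\phi_\tau p)\le0\text{ for all }\tau\ge0\}$ is null.
\end{lem}

\begin{proof}
The polynomial $F$ is affine in each coordinate, so $\Delta F=0$. Substituting $F(rp)=r^Lf(p)$ into $\Delta=\partial_r^2+\frac{P-1}{r}\partial_r+r^{-2}\Delta_{\Sp}$ gives $\Delta_{\Sp}f=-L(L+P-2)f$. By Liouville's formula, the Jacobian of $\phi_1$ is
\[
J(p)=\exp\Big(-L(L+P-2)\int_0^1f(\phi_\tau p)\,d\tau\Big).
\]
Thus $J\ge1$ on $B$, and $J>1$ on $B\cap\{f<0\}$. The set $B$ is closed and $\phi_1(B)\subset B$, so
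\[
\int_BJ=\operatorname{vol}(\phi_1(B))\le\operatorname{vol}(B).
\]
Hence $B\cap\{f<0\}$ is null. The set $\{f=0\}$ is also null, as $F$ is a non-zero homogeneous polynomial.
\end{proof}

\begin{lem}\label{lem:directions}
The rotations of $\rho$ are exactly the points $p\in\Sp$ at which $\lambda=LF(p)$ satisfies
\begin{equation}\label{eq:second-order}
\lambda>0,\qquad \nabla F(p)=\lambda p,\qquad \nabla^2F(p)[\xi,\xi]\le\lambda\|\xi\|^2\quad\text{for all }\xi\perp p .
\end{equation}
\end{lem}

The last two conditions say that $p$ is a critical point of $f$ with negative semi-definite spherical Hessian.

\begin{proof}
Suppose that $p=(W_L,\dots,W_1)$ satisfies \eqref{eq:second-order}. The first-order condition reads
\begin{equation}\label{eq:first-order}
\lambda W_\ell=(W_L\cdots W_{\ell+1})^T\,G\,(W_{\ell-1}\cdots W_1)^T,\qquad 1\le\ell\le L.
\end{equation}
Multiply equation $\ell$ by $W_\ell^T$ on the right, and equation $\ell+1$ by $W_{\ell+1}^T$ on the left. The right-hand sides agree, so $p$ is balanced: $W_\ell W_\ell^T=W_{\ell+1}^TW_{\ell+1}$. In particular, all layers have the same non-zero rank.

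Let $e_0$ be any unit eigenvector of $W_1^TW_1$ with eigenvalue $\sigma^2$, where $\sigma>0$. Put $e_\ell=W_\ell e_{\ell-1}/\sigma$. By balancedness and induction, each $e_\ell$ is a unit vector and $W_\ell^Te_\ell=\sigma e_{\ell-1}$. Apply \eqref{eq:first-order} with $\ell=L$ to $e_{L-1}$, and its transpose with $\ell=1$ to $e_1$. This gives
\[
Ge_0=\mu e_L,\qquad G^Te_L=\mu e_0,\qquad\text{where }\mu=\lambda\sigma^{2-L}>0.
\]
So $\mu$ is a singular value of $G$.

Suppose that $\mu<s_1$. Then $e_0\perp v$ and $e_L\perp u$. The vector $\xi=(ue_{L-1}^T,0,\dots,0,e_1v^T)$ satisfies $\langle\xi,p\rangle=\sigma(u^Te_L+v^Te_0)=0$, while
\[
\nabla^2F(p)[\xi,\xi]=2\langle G,\ ue_{L-1}^TW_{L-1}\cdots W_2\,e_1v^T\rangle=2s_1\sigma^{L-2}>2\lambda=\lambda\|\xi\|^2 .
\]
This contradicts \eqref{eq:second-order}. Hence $\mu=s_1$ and $e_0=\pm v$.

Since $e_0$ was arbitrary, $W_1$ has rank one, and so does every layer. Taking $e_0=v$, we obtain $e_L=u$ and $W_\ell=\sigma e_\ell e_{\ell-1}^T$, with $\sigma=L^{-1/2}$ because $\|p\|=1$. Thus $p=R\rho$, where $O_\ell$ is any orthogonal matrix with first column $e_\ell$.

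Conversely, $\max f\ge f(\rho)>0$, so a maximizer of $f$ satisfies \eqref{eq:second-order} and is a rotation of $\rho$. The conditions \eqref{eq:second-order} are invariant under rotations, so they hold at every rotation of $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
Let $p(\tau)=\phi_\tau(\theta_0/\|\theta_0\|)$. The function $f(p(\tau))$ is non-decreasing. By (F1), (F2) and Lemma~\ref{lem:volume}, for almost every $\theta_0$ the curve $p$ converges to a point satisfying \eqref{eq:second-order}. By Lemma~\ref{lem:directions}, this point is some $R\rho$. Define
\[
r(\tau)=\|\theta_0\|\exp\Big(L\int_0^\tau f(p(\tau'))\,d\tau'\Big),\qquad t(\tau)=\int_0^\tau r(\tau')^{2-L}\,d\tau'.
\]
Then $\frac{d}{d\tau}(rp)=r\nabla F(p)=r^{2-L}\nabla F(rp)$, so $x(t(\tau))=r(\tau)p(\tau)$. Since $f(R\rho)>0$, we have $r(\tau)\to\infty$, and therefore also $t(\tau)\to T_*$.
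\end{proof}

\subsection{Approximately Homogeneous Costs}

Euler's identity gives $\nabla^2F(\rho)\rho=(L-1)\nabla F(\rho)=(L-1)s^*\rho$. On $\rho^\perp$, the Hessian is at most $s^*$ by Lemma~\ref{lem:directions}. Its largest eigenvalue is therefore
\[
\lambda_{\max}(\nabla^2F(\rho))=(L-1)s^*<Ls^*=L^2F(\rho).
\]
By continuity, we can fix $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
LF(p)\ge\frac{s^*}{2},\qquad \lambda_{\max}(\nabla^2F(q))+\delta\le L^2F(p)
\qquad\text{whenever }\|p-\rho\|\le\delta,\ \|q-p\|\le\delta .
\end{equation}
Let $K_0$ be the constant of Lemma~\ref{lem:taylor} for the ball of radius $2$, and let $K=2K_0/s^*$. Fix $r_0\in(0,1]$ so small that $4^{L-1}K_0r_0^L\le\delta$ and $Kr_0^L\le\delta/4$. None of these constants depends on $\theta_0$. Set
\[
U=\{rp:\ 0<r\le r_0,\ p\in\Sp,\ \|p-\rho\|\le\delta\}.
\]
Along a homogeneous path $x=rp$ in $U$, the norm $r$ increases:
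\begin{equation}\label{eq:radial}
\dot r=LF(p)\,r^{L-1}\ge\tfrac12s^*r^{L-1}.
\end{equation}

\begin{lem}\label{lem:gronwall}
On some time interval, let $x$ be a homogeneous path in $U$, with norm $r$. Let $\theta$ and $\theta'$ be gradient flow paths that stay within distance $\delta r$ of $x$. Then both
\[
\frac{\|\theta-x\|}{r^L}-Kr\qquad\text{and}\qquad\frac{\|\theta-\theta'\|}{r^L}
\]
are non-increasing.
\end{lem}

\begin{proof}
Let $y$ stand for either $x$ or $\theta'$, and put $d=\|\theta-y\|$ and $p=x/r$. The segment from $y$ to $\theta$ lies in the ball of radius $\delta r$ around $x$. On this ball, $\lambda_{\max}(\nabla^2F)\le(L^2F(p)-\delta)r^{L-2}$, by \eqref{eq:delta} and homogeneity. Lemma~\ref{lem:taylor}, the choice of $r_0$ and \eqref{eq:radial} now give
\[
-\langle\nabla\cL(\theta)-\nabla\cL(y),\theta-y\rangle
\le\Big((L^2F(p)-\delta)r^{L-2}+K_0(2r)^{2L-2}\Big)d^2
\le L\,\frac{\dot r}{r}\,d^2 .
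\]
The function $d$ is locally Lipschitz. With $\eta=\|\dot y+\nabla\cL(y)\|$, we obtain, for almost every time,
\[
\dot d\le L\,\frac{\dot r}{r}\,d+\eta,\qquad\text{that is,}\qquad \partial_t\big(d/r^L\big)\le\eta/r^L .
\]
If $y=\theta'$, then $\eta=0$. If $y=x$, then $\eta=\|\nabla E(x)\|\le K_0r^{2L-1}\le Kr^L\dot r$ by \eqref{eq:radial}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\theta_0$ and $R$ be as in Proposition~\ref{prop:direction}. Rotations commute with both flows, so we may replace $\theta_0$ by $R^{-1}\theta_0$. The homogeneous path $x$ from $\theta_0$ then satisfies $\|x\|\to\infty$ and $x/\|x\|\to\rho$. Fix a time $T\in[0,T_*)$ from which on $x/\|x\|$ stays within $\delta$ of $\rho$.

\medskip\noindent\textbf{(1) The true path follows its homogeneous path.}
The homogeneous path from $\alpha\theta_0$ is $x_\alpha(t)=\alpha x(\alpha^{L-2}t)$. Write $r_\alpha=\|x_\alpha\|$ and $T_\alpha=\alpha^{2-L}T$. For small $\alpha$, let $t_\alpha$ be the first time after $T_\alpha$ at which $r_\alpha=r_0$. Then $x_\alpha$ lies in $U$ on $[T_\alpha,t_\alpha]$. By \eqref{eq:radial}, the length $t_\alpha-T_\alpha$ is within constant factors of
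\[
\int_{\alpha\|x(T)\|}^{r_0}r^{1-L}\,dr .
\]
So $t_\alpha-T_\alpha\to\infty$, and $t_\alpha$ has the order stated in the theorem.

The rescaled path $y_\alpha(t)=\alpha^{-1}\theta_\alpha(\alpha^{2-L}t)$ starts at $\theta_0$ and solves
\[
\dot y_\alpha=\nabla F(y_\alpha)-\alpha^{1-L}\nabla E(\alpha y_\alpha).
\]
By Lemma~\ref{lem:taylor}, the last term is $O(\alpha^L)$ on bounded sets. The usual Gr\"onwall bound on the fixed interval $[0,T]$ gives $y_\alpha(T)=x(T)+O(\alpha^L)$. Equivalently, $\|\theta_\alpha-x_\alpha\|/r_\alpha^L=O(\alpha)$ at time $T_\alpha$.

On $[T_\alpha,t_\alpha]$, and for as long as $\|\theta_\alpha-x_\alpha\|\le\delta r_\alpha$, Lemma~\ref{lem:gronwall} therefore yields
\begin{equation}\label{eq:shadow}
\|\theta_\alpha-x_\alpha\|\le\big(Kr_\alpha+O(\alpha)\big)\,r_\alpha^L ,
\end{equation}
where $O(\alpha)$ does not depend on time. Since $Kr_0^L\le\delta/4$, the right-hand side is at most $\delta r_\alpha/2$ for small $\alpha$. So $\theta_\alpha$ can neither reach distance $\delta r_\alpha$ from $x_\alpha$ nor blow up, and \eqref{eq:shadow} holds on all of $[T_\alpha,t_\alpha]$.

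\medskip\noindent\textbf{(2) The homogeneous path tends to the ray.}
The point $x_\alpha(t_\alpha)$ has norm $r_0$. Its direction is that of $x$ at a time when $\|x\|=r_0/\alpha$. Hence $x_\alpha(t_\alpha)\to r_0\rho$.

The homogeneous path through $r_0\rho$ is $h(t)\rho$, where $\dot h=s^*h^{L-1}$ and $h(0)=r_0$. It lies in $U$ for all $t\le0$, and $h(t)\to0$ as $t\to-\infty$. By continuous dependence for the polynomial equation $\dot x=\nabla F(x)$, we have $x_\alpha(t_\alpha+t)\to h(t)\rho$ uniformly on each interval $[-N,0]$.

Set $\psi_\alpha(t)=\theta_\alpha(t_\alpha+t)$. As $t_\alpha-T_\alpha\to\infty$, estimate \eqref{eq:shadow} gives, for every fixed $N$,
\begin{equation}\label{eq:ray}
\|\psi_\alpha-h\rho\|\le Kh^{L+1}+o(1)\qquad\text{uniformly on }[-N,0],\text{ as }\alpha\to0 .
\end{equation}
In particular, $\psi_\alpha$ is within $\delta h$ of $h\rho$ on $[-N,0]$ once $\alpha$ is small.

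\medskip\noindent\textbf{(3) Comparison with the width-one network.}
Steps (1) and (2) also apply with $\rho$ in place of $\theta_0$, since the homogeneous path from $\rho$ runs along the ray to infinity. They produce deterministic paths
\[
\psi'_\beta(t)=\Gamma(t'_\beta+t,\beta\rho)=I\,\Gamma(t'_\beta+t,\beta\underline\rho)
\]
that satisfy \eqref{eq:ray} as $\beta\to0$. Apply Lemma~\ref{lem:gronwall} on $[-N,0]$ to $\psi_\alpha$ and $\psi'_\beta$, with the homogeneous path $h\rho$. Bounding their distance at time $-N$ by \eqref{eq:ray}, we find
\[
\limsup_{\alpha,\beta\to0}\ \sup_{[-N,0]}\|\psi_\alpha-\psi'_\beta\|
\le\frac{r_0^L}{h(-N)^L}\cdot2Kh(-N)^{L+1}=2Kr_0^L\,h(-N).
\]
The left-hand side is non-decreasing in $N$, and the right-hand side tends to $0$ as $N\to\infty$. So the left-hand side is zero for every $N$.

By the triangle inequality, both families are Cauchy, and they converge to a common limit locally uniformly on $(-\infty,0]$. As the limit of the $\psi'_\beta$, it is deterministic and has the form $I\underline\theta^1$. Passing to the limit in the integral form of the flow equation shows that $\underline\theta^1$ is a gradient flow path of the width-one network. By \eqref{eq:ray}, it satisfies $\|\underline\theta^1-h\underline\rho\|\le Kh^{L+1}$.

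Finally, continue $\underline\theta^1$ forward to its maximal time $t_+$. Since $\psi_\alpha(0)\to I\underline\theta^1(0)$, continuous dependence extends the convergence to compact subsets of $[0,t_+)$. Applying $R$ completes the proof. \qed

\section{Technical Results}\label{app:technical}

For a $C^2$ cost, the following bounds are immediate from the chain rule. We check that \eqref{eq:cost} is enough.

\begin{lem}\label{lem:taylor}
For every $r_1>0$ there is a constant $K_0$ such that, whenever $\|\theta\|,\|\theta'\|\le r\le r_1$,
\[
\|\nabla E(\theta)\|\le K_0r^{2L-1},\qquad
-\langle\nabla E(\theta)-\nabla E(\theta'),\theta-\theta'\rangle\le K_0r^{2L-2}\|\theta-\theta'\|^2 .
\]
\end{lem}

\begin{proof}
Let $D$ be the differential of the map $\theta\mapsto A_\theta$ at $\theta$, and let $\xi=\theta'-\theta$. This map is a homogeneous polynomial of degree $L$, so $A_\theta=O(r^L)$, $D=O(r^{L-1})$ and
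\[
A_{\theta'}-A_\theta=D\xi+O(r^{L-2}\|\xi\|^2)=O(r^{L-1}\|\xi\|).
\]
By the first part of \eqref{eq:cost}, the matrix $M=\nabla C(A_\theta)-\nabla C(0)$ is $O(r^L)$. Hence $\nabla E(\theta)=D^TM=O(r^{2L-1})$. By the second part,
\[
E(\theta')-E(\theta)\ge\langle M,A_{\theta'}-A_\theta\rangle-\kappa\|A_{\theta'}-A_\theta\|^2
\ge\langle\nabla E(\theta),\xi\rangle-O(r^{2L-2})\|\xi\|^2 .
\]
Adding the same inequality with $\theta$ and $\theta'$ exchanged gives the second bound.
\end{proof}

In particular, the vector field $-\nabla\cL=\nabla F-\nabla E$ is continuous and one-sided Lipschitz on bounded sets. Gradient flow paths thus exist by Peano's theorem. By Gr\"onwall's inequality, they are unique forward in time and depend continuously on their starting point.

\end{document}
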